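# The Price of Dimension in Testing Connectedness of Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raskhodnikova showed that connectedness of an $n\times n$ binary image can be tested with $O(\varepsilon^{-2}\log^2\frac1\varepsilon)$ queries, and asked whether tests for $d$-dimensional images must depend on $d$. We answer this question for connectedness when $d\ge3$, $\varepsilon$ is small, and $n$ is large in terms of $d$ and $\varepsilon$. For $d$ up to a small constant times $1/\varepsilon$, the query complexity is $d/\varepsilon$, up to factors polylogarithmic in $1/\varepsilon$. The best bound valid in all dimensions lies between $\Omega(\varepsilon^{-2}/\log^4\frac1\varepsilon)$ and $O(\varepsilon^{-2})$. For nonadaptive tests, the complexity is $\varepsilon^{-d}$ for fixed $d$, again up to polylogarithmic factors, and it reaches $2^{\Omega(1/\sqrt\varepsilon)}$ in the worst dimension. The lower bounds allow 2-sided error, and the tests have 1-sided error.

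## 1 Introduction

> Upward, not Northward.
>
> FLATLAND
> *Edwin A. Abbott*

A planar image that is far from connected has many small components, so a local search from a few random pixels finds one. This is the basis of the connectedness test of Raskhodnikova [11]. That paper closes by asking whether the cost of testing visual properties has to grow with the dimension.

For connectedness, dimension has two opposite effects. It provides shortcuts, which make an image cheaper to repair. It also gives each pixel more neighbors, which makes an isolated pixel more expensive to recognize. We show that the second effect governs the complexity until $d$ is of order $1/\varepsilon$, where the first makes the problem trivial. As a result, the quadratic bound of [11] extends to every dimension, and no dimension-free bound has a smaller exponent.

### 1.1 The Pixel Model in $d$ Dimensions

An *image* colors each of the $N=n^d$ pixels of $\{0,\dots,n-1\}^d$ black or white. Distances between pixels are in the $\ell_1$ norm, and pixels at distance 1 are *adjacent*. The image is *connected* if its black pixels induce a connected graph. The all-white image counts as connected. An image is *$\varepsilon$-far* if at least $\varepsilon N$ pixels must be recolored to make it connected.

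A *test* queries pixels. It accepts connected images and rejects $\varepsilon$-far images, each with probability at least $2/3$. It has *1-sided error* if it never rejects a connected image, and it is *nonadaptive* if its queries do not depend on earlier answers. Let $Q(d,\varepsilon)$ be the least number of queries that suffices for all sufficiently large $n$. Define $Q_{\rm na}(d,\varepsilon)$ in the same way for nonadaptive tests.

Throughout, $d\ge3$, $\varepsilon$ is below a small absolute constant, and $n$ is sufficiently large in terms of $d$ and $\varepsilon$. The notation $o(1)$ refers to $n\to\infty$. Logarithms are binary, and $\lambda=\log(1/\varepsilon)$. Implied constants are absolute unless a subscript indicates otherwise.

### 1.2 Our Results

Our main results are the lower bounds in the following table (Theorems 1 and 2 and Corollary 1). The upper bounds (Theorems 3 and 4) show that they are close to optimal.

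| Tests | Dimension | Lower bound | Upper bound |
|---|---|---|---|
| adaptive | $d\le 1/(2800\varepsilon)$ | $\Omega(d/(\varepsilon\lambda^4))$ | $O(d\lambda^2/\varepsilon)$ |
| adaptive | worst $d$ | $\Omega(1/(\varepsilon^2\lambda^4))$ | $O(1/\varepsilon^2)$ |
| nonadaptive | fixed $d$ | $\Omega_d((\varepsilon\lambda)^{-d})$ | $O_d(\varepsilon^{-d})$ |
| nonadaptive | $d\le\varepsilon^{-1/3}$ | $\varepsilon^{-\Omega(d)}$ | $\varepsilon^{-O(d)}$ |
| nonadaptive | worst $d$ | $2^{\Omega(\sqrt{1/\varepsilon})}$ | $2^{O(\sqrt{\lambda/\varepsilon})}$ |

For $d\ge6/\varepsilon$, no image is $\varepsilon$-far, so no queries are needed.

### 1.3 Related Results in Testing Images

The planar bound of [11] was improved to $O(\lambda/\varepsilon^2)$ in [4]. The work closest to ours is by Berman, Murzabulatov, Raskhodnikova and Ristache [3]. For $d=2$, they give an adaptive test with $O(\varepsilon^{-3/2}\sqrt\lambda)$ queries and a nonadaptive test with $O(\varepsilon^{-2})$ queries. They prove an $\Omega(\lambda/\varepsilon)$ lower bound for nonadaptive tests with 1-sided error, and note the standard $\Omega(1/\varepsilon)$ bound for general tests. We know of no earlier lower bound for connectedness of images that grows with $d$. For convexity, dependence on the dimension has been studied on other domains, such as the ternary hypercube [5].

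Two of our tests build on [3]. The test for fixed $d$ in Theorem 4 is a direct extension of their nonadaptive test. Test $T_2$ applies, at all scales, their idea of reading only the boundaries of cells.

### 1.4 Related Results on Graphs, Strings and Perceptrons

Searching for small components goes back to Goldreich and Ron [7], and stopping the search at a random time is from [6, 2]. Lower bounds for graphs given by adjacency lists appear in [10] and, for nonadaptive tests, in [12]. These do not directly apply to images, where the ambient grid is known and distance is measured differently.

Encoding parity in the connectedness of switched wires is an idea from Minsky and Papert's book [9]. Hiding related positions behind a random displacement appears in the lower bound for shifts of strings in [1]. Section 3 combines the two.

## 2 A Lower Bound for Adaptive Tests

For each lower bound we give a distribution on connected images and a distribution on $\varepsilon$-far images, allowing exceptions of probability $o(1)$. A test then yields a deterministic algorithm whose acceptance probabilities on the two differ by at least $1/3-o(1)$.

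The *neighborhood* of a set consists of the set and all pixels adjacent to it. We bound distances with the following observation.

**Proposition 1.** *Suppose an image has a family of $a$ components such that each pixel lies in the neighborhoods of at most $j$ of them. Then making the image connected takes at least $(a-1)/j$ changes.*

*Proof.* A component whose neighborhood is unchanged remains a component. This can happen to at most one member of the family. □

We hide isolated black pixels among many decoys. Each decoy is attached to the rest of the object through a few neighbors in unknown directions. Telling one decoy from an isolated pixel takes about $d$ queries. The difficulty is that nearby pixels share neighbors, so a test might examine many of them at once. We prevent this by placing the decoys on a Hamming code of logarithmic length.

Let $m=d-1$, and write a pixel as $(z,x)$, with *height* $z$ and *point* $x\in\{0,\dots,n-1\}^m$. Let $K=2^b-1$ be the least number of this form with $K\ge8\lambda$, and let $\Delta=\lfloor m/K\rfloor$. Assume for now that $\Delta\ge64$ and $d\le1/(2800\varepsilon)$.

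Split the $m$ coordinates into $K$ *blocks* of size $\Delta$ or $\Delta+1$, indexed by the nonzero vectors of $\mathbb F_2^b$. The *syndrome* of $x$ is the sum, over all $i$ with $x_i$ odd, of the index of the block containing $i$. Points of syndrome 0 are *clients*, and the other points are *sites*.

A step in block $a$ adds $a$ to the syndrome. Hence no two clients are adjacent, and a site of syndrome $a$ reaches clients only by steps in block $a$. In particular, a site is adjacent to at most $4\Delta$ clients. Clients make up a $(1+o(1))/(K+1)$ fraction of the points.

Fix an integer $j$ with

$$1\le j\le\lambda,\qquad (1400\,\varepsilon d)^j\le\frac1{4d},\tag{1}$$

and set $\eta=64j(K+1)\varepsilon$. Since $\varepsilon$ is small, $\eta\le1/2$.

> DISTRIBUTIONS $\mathcal D_0$ AND $\mathcal D_1$
>
> 1. Make each site a *hub* independently with probability $1/(4m)$.
> 2. In $\mathcal D_1$, make each client *noisy* independently with probability $\eta$. In $\mathcal D_0$, no client is noisy.
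> 3. Call a client *on* if it is noisy or adjacent to a hub.
> 4. Color $(z,x)$ black if $z\equiv0\pmod4$, or $x$ is a hub, or $z\equiv2\pmod 4$ and $x$ is a client that is on. Color all other pixels white.

**Lemma 1.** *With probability $1-o(1)$, an image from $\mathcal D_0$ is connected and an image from $\mathcal D_1$ is $\varepsilon$-far.*

*Proof.* With probability $1-o(1)$ there is a hub. Then the black layers and the columns over the hubs form a connected set. In $\mathcal D_0$, every other black pixel is adjacent to such a column.

In $\mathcal D_1$, call a client $v$ *stranded* if it is noisy, no adjacent site is a hub, and each adjacent site has fewer than $j$ noisy neighbors other than $v$. These three events are independent. The second has probability at least $1/2$. The third fails with probability at most

$$2m\binom{4\Delta}{j}\eta^j\le2m\left(\frac{4e\Delta\eta}{j}\right)^j\le2m(1400\,\varepsilon d)^j\le\frac12 .$$

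So $v$ is stranded with probability at least $\eta/4$.

A stranded client gives an isolated black pixel at each height $z\equiv2\pmod4$. The expected number of these pixels is at least $(4-o(1))j\varepsilon N$. Clients at distance more than 4 are stranded independently, so by Chebyshev's inequality there are at least $2j\varepsilon N$ such pixels with probability $1-o(1)$. Every pixel lies in the neighborhoods of at most $j$ of them. Apply Proposition 1. □

We may assume that an algorithm queries distinct points, learning whether a site is a hub or whether a client is on. Call a site *disclosed* if it has been queried or is adjacent to two queried clients. Let $s=\lfloor m/8\rfloor$. Call a queried client *exposed* if fewer than $s$ of its adjacent sites are undisclosed. The next lemma says that exposing clients is expensive, even in bulk.

**Lemma 2.** *Any $q\le\varepsilon^{-2}$ queries expose at most $\tau=O\!\left(\frac{q\lambda}{d\log\Delta}\right)$ clients.*

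*Proof.* The *$a$-fiber* $F_a(x)$ is the set of points that agree with $x$ outside block $a$. Every nonempty set $T$ of points satisfies

$$\sum_{x\in T}\sum_a\log|T\cap F_a(x)|\le|T|\log|T|.\tag{2}$$

This is a form of Han's inequality [8]. Indeed, let $X$ be uniform on $T$, and let $X_a$ be its restriction to block $a$. By the chain rule, the entropies of the $X_a$, each conditioned on all the other blocks, sum to at most $\log|T|$.

Call an $a$-fiber *heavy* if it contains at least $\Delta/4$ queried sites of syndrome $a$, or at least $\Delta/8$ queried clients. A site counts toward only one fiber, so there are at most $4q/\Delta$ fibers of the first kind. If $T$ is the set of queried clients, each fiber of the second kind contributes at least $(\Delta/8)\log(\Delta/8)$ to the left side of (2). Since $\log q\le2\lambda$ and $\log\Delta\le\lambda$, the number of heavy fibers is

$$f=O\!\left(\frac{q\lambda}{\Delta\log\Delta}\right).$$

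Let $v$ be a queried client such that $F_a(v)$ is not heavy. At least $\Delta$ sites are adjacent to $v$ along block $a$. Every client adjacent to one of them lies in $F_a(v)$, and two distinct points have at most two common neighbors. Thus fewer than $\Delta/4+2\Delta/8=\Delta/2$ of these sites are disclosed. If this holds for at least $K/2$ blocks, then $v$ has at least $K\Delta/4\ge s$ undisclosed neighbors. Therefore every exposed client lies in more than $K/2$ heavy fibers.

Now apply (2) to the set $E$ of exposed clients. There are at most $|E|\log|E|\le K|E|/4$ pairs $(v,a)$ with $v\in E$ for which $F_a(v)$ contains a second member of $E$. This leaves at least $K|E|/4$ pairs for which $F_a(v)$ is heavy and meets $E$ only in $v$. These fibers are distinct, so $|E|\le4f/K$. Finally, $K\Delta=\Theta(d)$. □

**Lemma 3.** *For a deterministic algorithm with $q\le\varepsilon^{-2}$ queries, the acceptance probabilities on $\mathcal D_0$ and $\mathcal D_1$ differ by $O(\eta\sqrt q+\eta\tau)$.*

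*Proof.* We tell the algorithm the hub bit of each site as soon as the site is disclosed, and we generate the random bits as they are needed.

When a client $v$ is queried, let it *own* the adjacent sites that are still undisclosed after this query. No site has two owners. No earlier answer depends on the hub bits of these sites or on the noise bit of $v$. Later answers depend on an owned bit only once its site is disclosed.

The owned bits are independent and identically distributed, and the answer at $v$ is symmetric in them. We may therefore generate them as a list, and give the next entry to whichever site owned by $v$ is disclosed next.

Suppose $v$ owns at least $s$ sites. Call the last $s$ entries of its list the *reserve*, and call the OR of the reserve and the noise bit the *label*. The answer at $v$ is the OR of the label, the entries outside the reserve, and the bits of its disclosed neighbors. So we draw only the label and the entries outside the reserve. We draw the reserve, conditioned on the label, when its first entry is needed. At that moment $v$ becomes exposed.

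If $v$ owns fewer than $s$ sites, it is exposed at once, and we draw its list and its noise bit directly.

The experiments for $\mathcal D_0$ and $\mathcal D_1$ now differ in only three places.

1. *Labels.* They are independent and identically distributed, so we can draw $q$ of them in advance. Let $\pi=(1-\frac1{4m})^s$, which is bounded away from 0 and 1. A label is 0 with probability $\pi$ in $\mathcal D_0$ and $\pi(1-\eta)$ in $\mathcal D_1$. The relative entropy per label is $O(\eta^2)$. By Pinsker's inequality, the two sequences can be coupled to agree except with probability $O(\eta\sqrt q)$.
2. *Reserves.* Given label 0, the reserve is all zeros in both experiments. Given label 1, the reserve in $\mathcal D_1$ is all zeros with probability $\pi\eta/(1-\pi+\pi\eta)=O(\eta)$. Otherwise it has the same distribution as in $\mathcal D_0$.
3. *Directly drawn noise bits.* Each differs with probability $\eta$.

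Each draw of type 2 or 3 belongs to a different exposed client, so by Lemma 2 there are at most $\tau$ of them. Coupling them one at a time makes the two runs identical except with probability $O(\eta\sqrt q+\eta\tau)$. □

**Theorem 1.** *If $3\le d\le1/(2800\varepsilon)$, then*

$$Q(d,\varepsilon)=\Omega\!\left(\frac{d}{\varepsilon\log^4(1/\varepsilon)}\right).$$

*If $0<\gamma\le1/2$ is fixed, $\varepsilon$ is small in terms of $\gamma$, and $\varepsilon^{-\gamma}\le d\le\varepsilon^{\gamma-1}$, then $Q(d,\varepsilon)=\Omega_\gamma\big(d/(\varepsilon\log(1/\varepsilon))\big)$.*

*Proof.* Suppose $\Delta\ge64$. Since $\eta=\Theta(j\lambda\varepsilon)$, Lemmas 1–3 give

$$Q(d,\varepsilon)=\Omega\!\left(\min\left\{\frac1{(j\lambda\varepsilon)^2},\ \frac{d\log\Delta}{j\lambda^2\varepsilon}\right\}\right).$$

The choice $j=\lceil\log4d\rceil$ satisfies (1) and yields the first bound. In the range of the second bound, $j=\lceil2/\gamma\rceil$ satisfies (1), $\log\Delta=\Omega_\gamma(\lambda)$, and $d\le1/(\varepsilon\lambda)$. This yields the second bound.

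If $\Delta<64$, then $d=O(\lambda)$, and the standard bound $\Omega(1/\varepsilon)$ suffices. To obtain it, make each pixel black independently with probability $4\varepsilon$. With probability at least $2\varepsilon$, a given pixel is black and has no other black pixel within distance 2. By Chebyshev's inequality and Proposition 1, the image is $\varepsilon$-far with probability $1-o(1)$. Distinguishing it from the white image takes $\Omega(1/\varepsilon)$ queries. □

## 3 A Lower Bound for Nonadaptive Tests

We fill the image with parallel cables, each made of two wires. The wires may trade places at $k$ stations, and one wire is cut off exactly when the number of trades is even. A test learns nothing unless it queries all $k$ stations of one cable. We make this unlikely by choosing the route between stations at random.

Write a pixel as $(z,x)$, as before, and let

$$P=\Big\{x\in\mathbb Z^{d-1}:\ 8\mid x_1,\quad 8\mid x_2,\quad \sum_{i=3}^{d-1}i\,x_i\equiv0\pmod{2d+1}\Big\}.$$

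This lattice has density at least $1/(64(2d+1))$. Distinct points of $P\cup(P+4e_1)$ are at distance at least 3. The cable of $p\in P$ has a *left* position $p+u$ and a *right* position $p+u+4e_1$. The *offset* $u$ is common to all cables, starts at 0, and changes with the height. A cable is built from three kinds of pieces.

- A *straight layer* has black pixels at the two positions.
- A *step in direction $i$* is one layer with black pixels at the two positions and at their translates by $e_i$. It adds $e_i$ to the offset.
- A *station* occupies a $7\times5\times3$ box in the coordinates $(z,x_1,x_2)$, with origin at the left position. If *uncrossed*, it consists of seven straight layers. If *crossed*, it consists of the two axis-parallel paths with corners
$$(0,0,0),(1,0,0),(1,0,2),(1,4,2),(5,4,2),(5,4,0),(6,4,0)$$
and
$$(0,4,0),(3,4,0),(3,0,0),(6,0,0).$$

Fix integers $k\ge2$ and $D\ge1$. Let $H=k(D+7)+4$, so that $H\le10kD$. A *route* is a vector $g=(g_0,\dots,g_{d-1})$ of nonnegative integers with sum at most $D$. It stands for $g_0$ straight layers followed by $g_i$ steps in direction $i$, for $i=1,\dots,d-1$. There are $V=\binom{D+d}{d}$ routes, and distinct routes give distinct displacements in $\mathbb Z^d$.

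> DISTRIBUTIONS $\mathcal D_{\rm odd}$ AND $\mathcal D_{\rm even}$
>
> 1. Color black the face $x_1=0$ and all *floors*, the layers whose height is divisible by $H$. Choose $k-1$ routes uniformly and independently.
> 2. Above each floor, build a cable for each $p\in P$, at relative heights $2,\dots,H-2$. It consists of $k$ stations separated by the chosen routes, followed by straight layers. At both ends, join its left position to the nearby floor by one black pixel. Omit cables whose neighborhood leaves the image or meets the face $x_1=0$, counting station boxes as part of the cable.
> 3. Independently for each cable, cross a uniformly random set of stations of odd size (in $\mathcal D_{\rm odd}$) or of even size (in $\mathcal D_{\rm even}$).
>
> All other pixels are white.

**Lemma 4.** *Every image from $\mathcal D_{\rm odd}$ is connected. If $kDd\le10^{-5}/\varepsilon$, every image from $\mathcal D_{\rm even}$ is $\varepsilon$-far.*

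*Proof.* First, distinct wires never meet or touch. The two paths in a station are at distance at least 2, and so are the boxes of different cables. The first and last layers of a station are straight. Outside the other layers of stations, the wires are translates of one another by vectors of length at least 3. There a wire moves sideways by at most 1 within a layer, and by at most 2 within two consecutive layers, which is too little to touch another wire.

The floors are joined by the black face. With an odd number of crossings, one wire of a cable is attached to the floor below and the other to the floor above. The image is then connected.

With an even number, the wire that starts at the right position also ends there, so it is a component. The number of these components is at least

$$\frac{(1-o(1))N}{64(2d+1)H}\ge\frac{N}{2000\,kDd}.$$

In any one layer, the pixels of cable $p$ lie in $p+S$, where $|S|\le15$ and $S$ does not depend on $p$. A ball of radius 1 contains at most one point of each translate of $P$. So a pixel is within distance 1 of at most 15 cables in its own layer, and of at most two more above and below it. Apply Proposition 1 with $j=17$. □

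**Theorem 2.** *For integers $d\ge3$, $k\ge2$ and $D\ge1$ with $kDd\le10^{-5}/\varepsilon$,*

$$Q_{\rm na}(d,\varepsilon)\ge\frac1{200}\binom{D+d}{d}^{1-1/k}.$$

*Proof.* Fix a set of $q$ queries and condition on the routes. In both distributions, the states of any $k-1$ stations of a cable are uniform and independent. Hence the answers have the same distribution unless some cable has a query in each of its $k$ boxes.

There are at most $(105q)^k$ ways to choose $k$ queries together with their positions inside the boxes. Each choice determines the displacements between consecutive stations, and therefore all $k-1$ routes. So such a cable exists with probability at most $(105q)^k/V^{k-1}$. By Lemma 4, this must be at least $1/3$ for some query set of a test. The bound follows because $105\cdot3^{1/k}<200$. □

**Corollary 1.** *For fixed $d\ge3$, $Q_{\rm na}(d,\varepsilon)=\Omega_d((\varepsilon\lambda)^{-d})$ as $\varepsilon\to0$. For $3\le d\le\varepsilon^{-1/3}$, $Q_{\rm na}(d,\varepsilon)\ge\varepsilon^{-\Omega(d)}$. For some $d=\Theta(1/\sqrt\varepsilon)$, $Q_{\rm na}(d,\varepsilon)\ge2^{\Omega(1/\sqrt\varepsilon)}$.*

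*Proof.* We have $(D/d)^d\le V\le(D+1)^d$. For the first two claims, take the largest permitted $D$. In the first, let $k=\lceil d\lambda\rceil$, so that $V^{1/k}\le2$. In the second, let $k=2$, so that $D/d\ge\varepsilon^{-1/4}$. For the third, let $k=2$ and $d=D=\lfloor(2\cdot10^5\varepsilon)^{-1/2}\rfloor$, so that $V\ge2^d$. □

## 4 Nearly Matching Tests

We first dispose of very large dimensions.

**Proposition 2.** *If $d\ge6/\varepsilon$, no image is $\varepsilon$-far.*

*Proof.* Split all $d$ coordinates into $2^b-1$ nonempty blocks, with $b$ as large as possible, and define syndromes as in Section 2. The smallest syndrome class has fewer than $2N/d$ pixels, and every pixel is within distance 1 of it. The graph joining its members at distance at most 3 is therefore connected. Adding at most two pixels per edge of a spanning tree gives a connected set of fewer than $6N/d$ pixels. Coloring this set black makes any image connected. □

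From now on, $d<6/\varepsilon$. All our tests search for an *enclosure*. This is a set of pixels for which the answers prove that it contains a black pixel, and that none of its black pixels is adjacent to a black pixel outside it. Each test also queries $\lceil4/\varepsilon\rceil$ random pixels, and rejects only if one of them is black and lies outside the first enclosure found. Thus the error is 1-sided.

On an $\varepsilon$-far image, each search below fails with probability at most $e^{-4}$. We bound its expected cost, and abort and accept at 20 times that bound. The size of the enclosure is then bounded independently of $n$, so at least $\varepsilon N/2$ black pixels lie outside it. The total error is at most $e^{-4}+1/20+e^{-2}<1/3$.

### 4.1 Adaptive Tests

Let $r$ be the least positive integer with $\binom{d+r}{r}\ge4(4r+1)/\varepsilon$, and let $p=\varepsilon/(8r)$. Substitution shows that

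$$r\le\lceil40/\varepsilon\rceil\ \text{ always},\qquad r\le3\lceil\lambda\rceil\ \text{ if }d\ge\lambda,\qquad r\le4\ \text{ if }d\ge\varepsilon^{-1/3}.\tag{3}$$

Let $\nu(C)$ be the size of the neighborhood of a component $C$. Note that $\nu(C)\le3d|C|$.

> SEARCH IN TEST $T_1(\varepsilon)$
>
> Repeat $\lceil2/p\rceil$ times:
>
> 1. Choose a random pixel and a budget $B$ with $\Pr[B\ge t]=\min\{1,3d/t\}\,e^{-pt}$ for integers $t\ge1$.
> 2. Search the component of the pixel, if it is black, making at most $B$ distinct queries. A completely explored component is an enclosure.

**Lemma 5.** *The components of an $\varepsilon$-far image satisfy $\sum_Ce^{-p\nu(C)}\ge2pN$.*

*Proof.* Take a maximal set $Z$ of pixels with pairwise distances greater than $2r$. The balls of radius $r$ around them are disjoint, so $|Z|\le N/\binom{d+r}{r}$. Every pixel is within distance $2r$ of $Z$. Hence paths of length at most $4r+1$ join $Z$ into a connected set $S$ with $|S|\le(4r+1)|Z|\le\varepsilon N/4$.

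Color $S$ black. Select each pixel independently with probability $p$, and color black a shortest path from it to $S$. Finally, join to $S$ each component whose neighborhood contains no selected pixel. The result is connected. Taking expectations gives

$$\varepsilon N\le\frac{\varepsilon N}4+2rpN+2r\sum_Ce^{-p\nu(C)},$$

which rearranges to the claim. □

In low dimensions $r$ is large, and we search over cells instead of pixels. For $w$ a power of 2, a *$w$-cell* is a nonempty intersection of the image with a cube $wy+[0,w)^d$, where $y\in\mathbb Z^d$. For the values of $w$ that we use, there are at most $2N/w^d$ cells.

A *link* between two cells is a pair of adjacent black pixels, one in each. All links of a cell can be found with $4dw^{d-1}$ queries. A *$w$-cluster* is a connected component of the graph of cells and links. It is *visible* if it has at least two cells or at least $w$ black pixels. Let $v_w$ be the number of visible $w$-clusters. Let $W$ be the least power of 2 with $W^{d-1}\ge8d/\varepsilon$, and let $A=\lceil48d/\varepsilon\rceil$.

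> SEARCH IN TEST $T_2(\varepsilon)$
>
> For $w=1,2,4,\dots,W/2$, repeat $\lceil200d/(\varepsilon w^{d-1})\rceil$ times:
>
> 1. Choose a random $w$-cell and a budget $B\in\{1,\dots,A\}$ with $\Pr[B\ge t]=1/t$. Explore at most $B$ cells of its cluster.
> 2. If the cluster is a single cell, query $w^{d-1}$ random pixels in it.
> 3. A completely explored cluster in which a black pixel was seen is an enclosure.

**Lemma 6.** *An $\varepsilon$-far image satisfies $\sum_{w<W}w\,v_w\ge\varepsilon N/(6d)$.*

*Proof.* We repair the image. All clusters refer to the original image, and each $w$-cluster lies inside one $2w$-cluster.

First erase every black pixel that lies in an invisible cluster at some scale up to $W$. The 1-cluster of a black pixel is visible. So each erased pixel lies in an invisible $2w$-cluster that contains a visible $w$-cluster, for some $w<W$. Thus we erase at most $\sum_{w<W}2w\,v_w$ pixels.

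Call a cluster *alive* if one of its black pixels survives. An alive cluster is visible, and so are the clusters containing it at larger scales. Each of its links is also a link at every smaller scale, so both pixels of the link survive. It follows that every cell of an alive cluster contains a survivor.

We now connect the survivors of each alive cluster, by induction on the scale. An alive 1-cluster is an intact component. Inside an alive $2w$-cluster, call two alive $w$-clusters neighbors if they meet a common $2w$-cell. This graph is connected, since every link between $2w$-cells lies in an alive $w$-cluster. Two neighbors can be joined with at most $2dw$ pixels. Using spanning trees, this scale costs at most $2dw\,v_w$ changes.

Finally, connect the lowest corners of all $W$-cells by a tree, and join each alive $W$-cluster to a corner. This costs at most $(d+1)W\cdot2N/W^d\le\varepsilon N/2$. The image is now connected, so $\sum_{w<W}(2d+2)w\,v_w\ge\varepsilon N/2$. □

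**Theorem 3.** *For every $d\ge3$, connectedness has a 1-sided error test with $O(\min\{d\lambda^2/\varepsilon,\ 1/\varepsilon^2\})$ queries.*

*Proof.* For $d\ge\lambda$, use $T_1$. One trial finds a given component $C$ with probability

$$\frac{|C|}N\min\Big\{1,\frac{3d}{\nu(C)}\Big\}e^{-p\nu(C)}\ge\frac{e^{-p\nu(C)}}N.$$

By Lemma 5, a trial succeeds with probability at least $2p$, so all trials fail with probability at most $e^{-4}$. The expected budget is $O(d\log(2+\frac1{pd}))$. Hence the expected cost is

$$O\!\left(\frac{rd}\varepsilon\log\Big(2+\frac r{\varepsilon d}\Big)\right).\tag{4}$$

By (3), this is $O(d\lambda^2/\varepsilon)$.

For $d<\lambda$, use $T_2$. Clusters with more than $A$ cells contribute at most $\sum_w2Nw^{1-d}/A\le\varepsilon N/(12d)$ to the sum in Lemma 6. A visible $w$-cluster with $a\le A$ cells is found in one trial with probability at least $\frac{aw^d}{2N}\cdot\frac1a\cdot\frac12$. So the success probabilities of all trials sum to at least $\frac{50d}{\varepsilon N}\cdot\frac{\varepsilon N}{12d}>4$, as needed. A trial has expected cost $O(dw^{d-1}\log A)$, so each scale costs $O(d^2\lambda/\varepsilon)$. There are $O(\lambda/d)$ scales, for a total of $O(d\lambda^2/\varepsilon)$.

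It remains to check the bound $O(1/\varepsilon^2)$. For $d<\varepsilon^{-1/3}$, it follows from the bound just proved. For larger $d$ we have $r\le4$, and (4) is $O(1/\varepsilon^2)$ because $y\log(2+4/y)$ is bounded for $y=\varepsilon d\in(0,6)$. □

### 4.2 Nonadaptive Tests

**Theorem 4.** *For every $d\ge3$, connectedness has nonadaptive 1-sided error tests with each of the query bounds $\varepsilon^{-O(d)}$, $\ 2^{O(\sqrt{\lambda/\varepsilon})}$ and $O_d(\varepsilon^{-d})$.*

*Proof.* Let $\nu_0=\ln(3d)/p$. At most $3dN/\nu_0$ components have $\nu(C)>\nu_0$, and they contribute at most $pN$ to the sum in Lemma 5. So an $\varepsilon$-far image has at least $pN$ components with $\nu(C)\le\nu_0$.

A component of diameter $L$ contains pixels at distances $0,3,\dots,3\lfloor L/3\rfloor$ from one of its pixels. Their neighborhoods are disjoint, so $\nu(C)\ge dL/3$. It therefore suffices to read the balls of radius $R=\lceil3\nu_0/d\rceil+1$ around $\lceil4/p\rceil$ random pixels.

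A ball has at most $(2R+1)^d$ pixels, and $R\le\varepsilon^{-O(1)}$ by (3). This gives the first bound, which implies the second when $d<\varepsilon^{-1/3}$. For larger $d$, (3) gives $Rd=O(\lambda/\varepsilon)$. The second bound then follows because the size of a ball is at most

$$\sum_i2^i\binom di\binom Ri\le\sum_i\frac{(2Rd)^i}{(i!)^2}\le e^{2\sqrt{2Rd}}.$$

For the third bound we follow [3]. Let $U$ be the power of 2 in $[4d/\varepsilon,8d/\varepsilon)$. The *$w$-wall* consists of the pixels with a coordinate divisible by $w$. A $w$-cell is *bad* if it contains a component that avoids the $w$-wall. Let $b_w$ be the number of bad $w$-cells.

Color the $U$-wall black, at a cost of at most $\varepsilon N/2$. Then, for $w=U,U/2,\dots,2$, color black the part of the $(w/2)$-wall inside each bad $w$-cell. The parent of a bad cell is bad, so each such part adds at most $dw^{d-1}$ pixels and is attached to the walls already drawn. Every component eventually meets a drawn wall. Thus an $\varepsilon$-far image has $\sum_wdw^{d-1}b_w\ge\varepsilon N/2$.

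For each $w$, read the neighborhoods of $\lceil16d/(\varepsilon w)\rceil$ random $w$-cells. The probability of missing all bad cells is at most

$$\exp\Big(-\sum_w\frac{16d}{\varepsilon w}\cdot\frac{b_ww^d}{2N}\Big)\le e^{-4}.$$

The number of queries is $O_d(U^{d-1}/\varepsilon)=O_d(\varepsilon^{-d})$. □

## 5 Conclusion and Open Problems

**The Remaining Gaps.** The optimal dimension-free exponent for testing connectedness is 2, the exponent of the original planar test. We do not know whether $\max_dQ(d,\varepsilon)$ is $\Theta(1/\varepsilon^2)$ or is smaller by logarithmic factors. For nonadaptive tests, the logarithm of the worst-case complexity is determined up to a factor of $\sqrt{\log(1/\varepsilon)}$. We have also located the dimension at which the problem becomes trivial only up to a constant factor.

**Small Side Length.** Our bounds assume that $n$ is large. The opposite extreme, $n=2$, is the problem of testing whether a subset of the Boolean cube is connected. It would be interesting to know whether the complexity depends on $d$ in the same way there.
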